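# On the Estimability of Contamination in Log-Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The latent weight of a class of models in a discrete source is the largest fraction of the source that a single model in the class can account for. The rest is contamination. We study how well this weight can be estimated from $n$ independent observations, in the worst case over sources, when the class is a closed log-linear model. For every fixed unsaturated model, the minimax error has exact order $n^{-1/\max(2,\kappa)}$, where $\kappa$ is a polyhedral invariant. For a fixed hierarchical model with $m\ge2$ generators, on $d$ variables with $k$ symbols each, we prove a dichotomy. If the model is decomposable, order $k^d(\log k)/\epsilon^m$ observations are necessary and sufficient for every small enough accuracy $\epsilon$. Otherwise, for large $k$, a small constant accuracy already requires $\exp(\exp(k^c))$ observations, with $c>0$ absolute. For the Ising model with all pairwise interactions among $d$ sites, $d$ large, $\exp(\exp(d^c))$ observations are needed even to distinguish an uncontaminated source from an almost entirely contaminated one.

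## 1. Introduction

Sequencing reads and other categorical data rarely follow an idealized model exactly, so it is natural to ask what share of them does. Pearson and Lladser [16] formalize this as the *latent weight* of a class $\mathcal Q$ in a source $P$:
$$\lambda(P):=\max\{\lambda:\ P\ge\lambda\cdot Q\text{ for some }Q\in\mathcal Q\}.$$
This weight is identifiable without any assumption on the contamination. Their estimation theory, however, covers only the exchangeable class, where $\lambda$ has a closed form, and they recommend choosing sample sizes by simulation. Their sequel [17] concerns computing $\lambda$ for independent variables.

The mixture view of contamination is classical [11]. For contingency tables, $1-\lambda(P)$ is the mixture index of fit of Rudas, Clogg and Lindsay [20]. Its sensitivity to empty cells has been studied by simulation [15], and bias corrections have been proposed [19]. An example in [16] also shows that a source can be close to $\mathcal Q$ and still have weight zero. To our knowledge, the minimax rate has not been determined even for the independence model.

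We determine this rate for every fixed unsaturated log-linear model (Theorem 3.1). For a decomposable hierarchical model with $m\ge2$ generators it is $n^{-1/m}$. In that case we also find the sample size needed for small accuracies, up to constants that do not depend on the alphabet or the accuracy (Theorem 4.4). It is nearly linear in the number of cells.

Our main result is that every other hierarchical model needs a sample size doubly exponential in a power of the alphabet size, once the alphabet is large, already at a small constant accuracy (Theorem 5.1). By comparison, the whole source can be learned to constant accuracy in total variation from a sample proportional to the number of cells. For large fully connected Ising models, the obstruction holds at every fixed accuracy below $1/2$, which is the accuracy of a constant guess (Theorem 5.4).

A small example shows the mechanism. Let $\mathcal Q$ be the independence model for three binary sites, let $Q:=\mathrm{Bernoulli}(1/20)^{\otimes3}$, and let $P$ be $Q$ conditioned to avoid $111$. The two sources are at total variation distance $1/8000$, so a sample of 100 reads can hardly separate them. But an independent component of $P$ must fix some site at $0$, which gives
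$$\lambda(Q)=1,\qquad\lambda(P)=\frac{19/20}{1-1/8000}\approx0.95.$$
Deleting a rare outcome has forced the model to give up much more common ones. The question is how rare the first can be when the second have constant total mass.

For non-decomposable models, we reduce this question to finding a sparse linear system that can be solved up to a tiny error, although every assignment fails to solve a constant fraction of its equations exactly. We build one by adapting Dinur's gap amplification [6], using Radhakrishnan's randomly stopped walks [18] and linearity testing [4]. Versions of the PCP theorem over the reals appear in [2, 21]. We need to preserve linearity and control residuals, so we give a full proof. Our embedding of the system is in the spirit of the universality of three-way tables [5] and of reductions between cyclic hypergraphs [1]. Facet complexity plays a related role for maximum entropy distributions [22].

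**Paper organization.** Section 2 introduces the invariant $\kappa$ and bounds the modulus of continuity of $\lambda$. Section 3 derives the minimax rate. Sections 4 and 5 treat decomposable and non-decomposable models. Section 6 returns to the methylation triplets of [16].

## 2. Latent weights of log-linear models

Throughout, **$\mathcal P$ is the set of probability measures on a finite set $\Omega$, and $\mathcal L\subset\mathbb R^\Omega$ is a linear space containing the constants.** We write $\|\cdot\|$ for total variation distance and $\mathcal L_+$ for the non-negative functions in $\mathcal L$.

Let $\mathcal C$ be the closure of $\{e^{-u}:u\in\mathcal L\}$. It is closed under pointwise products and non-negative scaling. The *closed log-linear model* is $\mathcal Q:=\mathcal C\cap\mathcal P$, so that
$$\lambda(P)=\max\{q(\Omega):\ q\in\mathcal C,\ q\le P\}.$$
The model is *unsaturated* if $\mathcal L\ne\mathbb R^\Omega$.

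A set $F$ is *facial* if it is the zero set of some $u\in\mathcal L_+$; see [7, 8]. In that case $\mathbf 1_F=\lim_{t\to\infty}e^{-tu}\in\mathcal C$. Intersections of facial sets are facial, so each $B\subset\Omega$ lies in a smallest facial set $\langle B\rangle$.

**Definition 2.1.** The *Harnack constant* of $\mathcal L$ is the least $\kappa$ such that
$$\max_{\langle B\rangle}u\le\kappa\cdot\max_Bu$$
for all $u\in\mathcal L_+$ and all non-empty $B\subset\Omega$. We set $\bar\kappa:=\max(2,\kappa)$.

The cone $\mathcal L_+$ is polyhedral. **We let $K$ be any number such that $\mathcal L_+$ is generated by functions whose non-zero values lie in $[1,K]$.**

**Lemma 2.2.**

(a) We have $1\le\kappa\le K|\Omega|$. There are $u\in\mathcal L_+$, a set $B$ and $a\in\langle B\rangle$ with $u\le1$ on $B$ and $u(a)=\kappa$.

(b) Each facial $F$ is the zero set of some $g_F\in\mathcal L_+$ whose non-zero values lie in $[1,K|\Omega|]$.

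(c) If $q\in\mathcal C$ and $q\le1$, then $\min_{\langle B\rangle}q\ge(\min_Bq)^\kappa$ for all non-empty $B$.

*Proof.* (a) A generator that vanishes on $B$ vanishes on $\langle B\rangle$. Hence, for $a\in\langle B\rangle$, the inequality $u(a)\le K\sum_{b\in B}u(b)$ holds for generators, and by linearity on all of $\mathcal L_+$. Thus $\kappa$ is the largest value of finitely many bounded linear programs, and it is attained. Constant functions give $\kappa\ge1$.

(b) Write a function in $\mathcal L_+$ with zero set $F$ as a positive combination of generators. All of these vanish on $F$. For each $x\notin F$ choose one that is positive at $x$, and add the chosen ones.

(c) This is Definition 2.1 when $q=e^{-u}$ with $u\in\mathcal L_+$. Every $q\le1$ in $\mathcal C$ is a limit of such functions. ∎

Part (c) recovers the known fact that elements of $\mathcal C$ have facial supports. In particular,
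$$\lambda(P)\le\max\{P(F):\ F\text{ facial},\ F\subset\operatorname{supp}P\}.\tag{2.1}$$

For $P,P'\in\mathcal P$, define $h(P,P'):=\max_x|\sqrt{P(x)}-\sqrt{P'(x)}|$.

**Theorem 2.3.** *With $h=h(P,P')$, we have $|\lambda(P)-\lambda(P')|\le2K|\Omega|^3(4h^2)^{1/\bar\kappa}$.*

*Proof.* Assume $h>0$, and let $q\in\mathcal C$ satisfy $q\le P$ and $q(\Omega)=\lambda(P)$. For each $a$ with $q(a)>0$, let $F_a$ be the smallest facial set containing $\{b:q(b)>q(a)^{1/\bar\kappa}\}$. Lemma 2.2(c) gives $a\notin F_a$, and by construction
$$q(\Omega\setminus F_a)\le|\Omega|\,q(a)^{1/\bar\kappa}.\tag{2.2}$$
Define
$$\phi_a:=\begin{cases}\mathbf 1_{F_a}&\text{if }q(a)\le4h^2,\\ \exp\big(-4h\,g_{F_a}/\sqrt{q(a)}\big)&\text{otherwise},\end{cases}\qquad q':=q\prod_a\phi_a\in\mathcal C.$$
In the first case $q'(a)=0$. In the second, since $e^{-4t}\le(1-t)^2$ on $[0,1/2]$, we have $q'(a)\le(\sqrt{q(a)}-h)^2\le P'(a)$. Hence $q'\le P'$.

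The lost mass $q(\Omega)-q'(\Omega)$ is at most $\sum_a\sum_xq(x)(1-\phi_a(x))$. By (2.2), the inner sum is at most $|\Omega|(4h^2)^{1/\bar\kappa}$ in the first case. In the second it is at most
$$4hK|\Omega|^2q(a)^{1/\bar\kappa-1/2}\le2K|\Omega|^2(4h^2)^{1/\bar\kappa},$$
because $\bar\kappa\ge2$. Sum over $a$, and then exchange the roles of $P$ and $P'$. ∎

## 3. Estimation of latent weights

Let $\hat P_n$ be the empirical measure of $n$ independent observations from $P$, and let $\hat\lambda_n:=\lambda(\hat P_n)$. The minimax risk is
$$\mathcal R_n:=\inf_{\tilde\lambda}\ \sup_{P\in\mathcal P}\ \mathbb E|\tilde\lambda-\lambda(P)|,$$
where $\tilde\lambda$ ranges over all estimators. The *sample complexity* $n^*(\epsilon)$ is the least $n$ for which some estimator satisfies $\mathbb P(|\tilde\lambda-\lambda(P)|>\epsilon)\le1/3$ for every $P\in\mathcal P$.

We use Le Cam's two-point argument. If $\|P^{\otimes n}-P'^{\otimes n}\|\le1/4$, then under one of the two sources any given estimator errs by at least $|\lambda(P)-\lambda(P')|/2$ with probability at least $3/8$. In particular,
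$$|\lambda(P)-\lambda(P')|>2\epsilon\quad\Longrightarrow\quad n^*(\epsilon)\ge\frac1{4\|P-P'\|}.\tag{3.1}$$

**Theorem 3.1.** *For every unsaturated closed log-linear model there is $c>0$, depending on the model, such that for all $n\ge1$,*
$$c\,n^{-1/\bar\kappa}\le\mathcal R_n\le\sup_{P}\mathbb E|\hat\lambda_n-\lambda(P)|\le2K|\Omega|^3\Big(\frac{4|\Omega|}n\Big)^{1/\bar\kappa}.$$

*Proof.* We have
$$\mathbb E\,h(\hat P_n,P)^2\le\sum_{x:P(x)>0}\frac{\mathbb E(\hat P_n(x)-P(x))^2}{P(x)}\le\frac{|\Omega|}n.\tag{3.2}$$
The upper bound follows from Theorem 2.3 and Jensen's inequality.

For the lower bound, suppose first that $\kappa\le2$. Let $P_0$ be uniform, and choose $P_1>0$ with $\log P_1\notin\mathcal L$. Then $\lambda(P_1)<1=\lambda(P_0)$. Along $P_t:=(1-t)P_0+tP_1$, the $\chi^2$ divergence between $P_t$ and $P_{t'}$ is $O((t-t')^2)$. We can therefore cut the segment into $O(\sqrt n)$ pieces whose endpoints have $n$-fold products within distance $1/4$. On one piece, $\lambda$ changes by at least a constant times $n^{-1/2}$.

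Suppose now that $\kappa>2$, and take $u,B,a$ from Lemma 2.2(a). With $\beta:=\min u$, Definition 2.1 applied to $u-\beta$ gives $\kappa-\beta\le\kappa(1-\beta)$, so $\beta=0$. Put $\eta:=(4n)^{-1/\kappa}$ and let $Q\in\mathcal Q$ be proportional to $\eta^u$. Its normalizing constant lies in $[1,|\Omega|]$.

Let $P$ be $Q$ conditioned to avoid $a$. Then $\|P-Q\|=Q(a)\le1/(4n)$. A facial set that omits $a$ must omit some $b\in B$, and $P(b)\ge\eta/|\Omega|$. By (2.1), $\lambda(P)\le1-\eta/|\Omega|$, whereas $\lambda(Q)=1$. ∎

## 4. Decomposable models

From now on, **$\Omega=\mathcal X^d$ with $\mathcal X=\{0,\ldots,k-1\}$ and $k\ge2$.** A *hierarchical model* is given by a family $\Delta=\{I_1,\ldots,I_m\}$ of *generators*. These are subsets that cover $\{1,\ldots,d\}$, none containing another. The space $\mathcal L$ consists of all sums $\sum_if_i(x_{I_i})$. **We assume $m\ge2$**, which excludes only the saturated model.

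**Lemma 4.1.** *Every hierarchical model has $\kappa\ge m$. One may take $K=m^{r/2}$, where $r=\dim\mathcal L$.*

*Proof.* Let $B$ consist of the indicator vectors of all subsets of generators. On $\{0,1\}^d$, a function in $\mathcal L$ has the form $\sum_Sc_S\prod_{i\in S}x_i$, summed over those subsets. If it vanishes on $B$, induction on $|S|$ shows that every $c_S$ is zero. Hence $(1,\ldots,1)\in\langle B\rangle$. The function $\#\{i:x_{I_i}=(1,\ldots,1)\}$ is at most $1$ on $B$ and equals $m$ at $(1,\ldots,1)$. So $\kappa\ge m$.

Next, choose a basis of $\mathcal L$ among the indicators $\mathbf 1[x_{I_i}=\xi]$, and let $v_x\in\{0,1\}^r$ list its values at $x$. Each $v_x$ has at most $m$ ones. An extreme ray of the pointed cone $\mathcal L_+$ is cut out by $r-1$ independent constraints, so it is spanned by a function $x\mapsto\pm\det(v_{x_1},\ldots,v_{x_{r-1}},v_x)$. Its values are integers, and they are at most $m^{r/2}$ by Hadamard's inequality. ∎

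The model is *decomposable* if its generators can be ordered so that, for each $i\ge2$, the set $S_i:=I_i\cap(I_1\cup\cdots\cup I_{i-1})$ lies in a single earlier generator. Put $S_1:=\emptyset$ and $R_i:=I_i\setminus S_i$. The sets $R_i$ partition the coordinates, and each $Q\in\mathcal Q$ has the standard factorization [13]
$$Q(x)=\prod_{i=1}^mQ_i(x_{R_i}\mid x_{S_i})\tag{4.1}$$
into Markov kernels. For positive $Q$, one normalizes the last factor, absorbs its normalizer into an earlier factor, and repeats. The general case follows because the set of kernels is compact. Conversely, every product of non-negative functions of the $x_{I_i}$ lies in $\mathcal C$.

**Theorem 4.2.** *For a decomposable model,*
$$|\lambda(P)-\lambda(P')|\le m\big(4k^d\,h(P,P')^2\big)^{1/m}.$$
*For every $P$, $n$ and $\alpha\in(0,1)$, with probability at least $1-\alpha$,*
$$|\hat\lambda_n-\lambda(P)|\le m\Big(\frac{4k^d\log(2k^d/\alpha)}n\Big)^{1/m}.\tag{4.2}$$

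*Proof.* Put $h:=h(P,P')>0$ and $\eta:=(4k^dh^2)^{1/m}$. Let $q=\lambda(P)\cdot Q\le P$ with $Q\in\mathcal Q$. By (4.1), $q=k^{-d}\prod_ir_i$, where $r_1:=\lambda(P)k^{|R_1|}Q_1$ and $r_i:=k^{|R_i|}Q_i$ for $i\ge2$. Define
$$q':=k^{-d}\prod_i(r_i-\eta)_+\in\mathcal C.$$
At a cell where $q'>0$, let $\tau:=\max_i\eta/r_i<1$. Then
$$2h/\sqrt q=\prod_i(\eta/r_i)^{1/2}\le\tau^{m/2}\le\tau.$$
Therefore $q'\le q(1-\tau)\le q-2h\sqrt q\le(\sqrt q-h)^2\le P'$. Summing out $x_{R_m},\ldots,x_{R_1}$ in this order gives
$$\lambda(P')\ge q'(\Omega)\ge(\lambda(P)-\eta)_+(1-\eta)_+^{m-1}\ge\lambda(P)-m\eta.$$
The first claim follows by symmetry.

Relative entropy dominates squared Hellinger distance, so Chernoff's bound gives $\mathbb P\big(|\sqrt{\hat P_n(x)}-\sqrt{P(x)}|\ge t\big)\le2e^{-nt^2}$; see [14]. A union bound over $x$ proves (4.2). ∎

**Corollary 4.3.** *A decomposable model has $\kappa=m$. A fixed unsaturated hierarchical model has $\mathcal R_n=O(n^{-1/2})$ if and only if $m=2$.*

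*Proof.* For decomposable models, Theorem 4.2 and (3.2) give $\mathcal R_n=O(n^{-1/m})$, so $\kappa\le m$ by Theorem 3.1. Lemma 4.1 gives $\kappa\ge m$ for all hierarchical models. Finally, any model with two generators is decomposable. ∎

The next theorem shows that (4.2) is optimal, including its logarithm. The moment-matching step follows Wu and Yang [23].

**Theorem 4.4.** *Let $\Delta$ be decomposable. There are $c,C,\epsilon_1>0$, depending only on $\Delta$, such that for all $k\ge2$ and $0<\epsilon\le\epsilon_1$,*
$$c\,\frac{k^d\log k}{\epsilon^m}\le n^*(\epsilon)\le C\,\frac{k^d\log k}{\epsilon^m}.$$

*Proof.* The upper bound follows from (4.2). For the lower bound, fix $A=A(d)>1$ with $(\sqrt A+1)/(\sqrt A-1)\le2^{1/(2d+4)}$. Put $\eta:=12m3^d\epsilon$, and take $\epsilon_1$ small enough that $2^dA\eta^2<\epsilon<1$.

*A family of sources.* Split $\mathcal X$ into a set $\mathcal X_1$ of size $\lfloor k/2\rfloor\ge k/3$ and its complement $\mathcal X_0$. Let $\Omega_1:=\mathcal X_1^d$ and
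$$q(x):=k^{-d}\,\eta^{\#\{i\,:\,x_{I_i}\in\mathcal X_1^{I_i}\}}.$$
Then $q\in\mathcal C$. For $\theta\in[0,A]^{\Omega_1}$, let $W_\theta$ equal $\theta q$ on $\Omega_1$ and $q$ elsewhere. We have $W_\theta(\Omega_1)\le A\eta^2$ and $2^{-d}\le W_\theta(\Omega)\le2$. Set $P_\theta:=W_\theta/W_\theta(\Omega)$. If $\theta\ge1$ everywhere, then $W_\theta\ge q$, so
$$\lambda(P_\theta)\ge1-2^dA\eta^2>1-\epsilon.\tag{4.3}$$

A *join* is a set $\{x:x_{I_i}\in F_i\text{ for all }i\}$, with $F_i\subset\mathcal X^{I_i}$. There are at most $2^{mk^{d-1}}$ joins, and by (4.1) the support of each $Q\in\mathcal Q$ is one. Call $\theta$ *blocking* if it has a zero in every join that contains at least half of $\Omega_1$.

If $\theta$ is blocking, a join inside the support of $P_\theta$ omits more than half of $\Omega_1$. Some $F_i$ then omits at least a fraction $1/(2m)$ of $\mathcal X_1^{I_i}$. Extend the omitted patterns by symbols from $\mathcal X_0$. This produces at least $(k/3)^d/(2m)$ cells outside the join, each with $W_\theta=\eta k^{-d}$. Hence, for blocking $\theta$,
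$$\lambda(P_\theta)\le1-\frac\eta{4m3^d}=1-3\epsilon.\tag{4.4}$$

The choices $\theta\equiv1$ and $\theta\equiv0$ give sources within distance $2^d\eta^m$. By (3.1), this settles any bounded range of $k$. We may therefore assume that $k$ is large in terms of $\Delta$.

*Two priors.* Let $L:=\lceil(d+1)\log_2k\rceil$. Let $t_0,\ldots,t_L$ be the extreme points of the Chebyshev polynomial $T_L$, mapped affinely to $[1,A]$, and let $\ell_i$ be their Lagrange polynomials. The signed measure $\nu:=\delta_0-\sum_i\ell_i(0)\delta_{t_i}$ annihilates polynomials of degree at most $L$. The numbers $\ell_i(0)$ alternate in sign, so
$$\sum_i|\ell_i(0)|=T_L\Big(\frac{A+1}{A-1}\Big)\le\Big(\frac{\sqrt A+1}{\sqrt A-1}\Big)^L\le\sqrt k.$$
Normalize the negative and positive parts of $\nu$ to probability measures $\pi_0$ and $\pi_1$. They share their first $L$ moments, $\pi_0$ is supported on $[1,A]$, and $\pi_1(\{0\})\ge k^{-1/2}$.

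Draw the coordinates of $\theta$ independently from one of these priors. Under $\pi_0$, (4.3) always holds. Under $\pi_1$, the probability that $\theta$ is not blocking is at most
$$2^{mk^{d-1}}\exp\big(-k^{-1/2}(k/3)^d/2\big)=o(1)\qquad(k\to\infty).$$

*Indistinguishability.* Put $n':=Lk^d/(12A\eta^m)$ and observe independent Poisson counts with means $n'W_\theta(x)$. At a cell of $\Omega_1$, the random means $U_0,U_1$ under the two priors lie in $[0,L/12]$ and share $L$ moments. Expanding the exponential gives
$$\sum_{j\ge0}\frac{|\mathbb Ee^{-U_0}U_0^j-\mathbb Ee^{-U_1}U_1^j|}{j!}\le\sum_{l>L}\frac{(L/6)^l}{l!}\le2^{-L}.$$
So the two laws of the whole table are within distance $k^d2^{-L}\le1/k$.

Suppose that $n:=n^*(\epsilon)\le2^{-d-1}n'$. With probability $1-o(1)$, uniformly in $\theta$ and $\epsilon$, the table holds at least $n$ observations. Listed in random order, its first $n$ observations are then an independent sample from $P_\theta$. By (4.3) and (4.4), comparing an $\epsilon$-accurate estimate with $1-2\epsilon$ tests the priors with error probabilities summing to at most $2/3+o(1)$. But that sum is at least $1-1/k$, a contradiction for large $k$. ∎

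## 5. Non-decomposable models

Let $s$ denote the largest size of a generator.

**Theorem 5.1.** *There are absolute constants $c,\gamma>0$ and $k_0$ with the following property. Suppose that $\Delta$ is not decomposable and $k\ge k_0$, and put $\epsilon_0:=2^{-d-8}\gamma$. Then there are $Q\in\mathcal Q$ and $P\in\mathcal P$ such that*
$$\|P-Q\|\le\tfrac14\exp(-\exp(k^c)),$$
*while $P(F)<1-2\epsilon_0$ for every facial $F\subset\operatorname{supp}P$. For $0<\epsilon\le\epsilon_0$,*
$$\exp(\exp(k^c))\le n^*(\epsilon)\le(1/\epsilon)^{\exp(Ck^s)},$$
*where $C$ depends only on $\Delta$. Moreover, $\kappa\ge2^{k/32-3}$.*

The proof requires two lemmas.

### 5.1. Nearly solvable linear systems

A *form* is a sum of between one and four terms $\pm y_i$ in real variables $y_0,y_1,\ldots$. A variable may be repeated. A *system* $\mathcal S$ is a finite non-empty list of forms, also with repetitions allowed.

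The *gap* of $\mathcal S$ is the least fraction of its forms that are non-zero at $y$, over all $y$ with $y_0=1$. The system is *$\rho$-solvable* if, at some $y$ with $y_0=1$, every form has absolute value at most $\rho$. For example, the system
$$y_i-y_{i+1}-y_{i+1}\quad(0\le i<N),\qquad y_N\tag{5.1}$$
has gap at least $1/(N+1)$ and is $2^{-N}$-solvable.

**Lemma 5.2.** *There are absolute constants $A$ and $\gamma\in(0,1)$ such that, for every $\rho$-solvable system $\mathcal S$, there is an $A\rho$-solvable system $\mathcal S'$ with*
$$|\mathcal S'|\le A|\mathcal S|,\qquad\operatorname{gap}(\mathcal S')\ge\min\{2\operatorname{gap}(\mathcal S),\gamma\}.$$

*Proof.* We use the existence of expanders [6, 10] in the following form. For an absolute $D_0$, every non-empty finite set carries a $D_0$-regular multigraph, with loops allowed, whose transition matrix has norm at most $1/2$ on mean-zero functions. In such a graph, at least $D_0|U|/4$ edges leave any set $U$ of at most half the vertices.

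*Step 1: a graph on the forms.* Let $V$ be the list of forms. For $i\ge1$, let $V_i$ consist of the forms in which $y_i$ is written. Superimpose an expander on $V$ and one on each non-empty $V_i$, and add loops to make the degree $D:=5D_0$. The resulting transition matrix has norm at most $9/10$ on mean-zero functions.

Let $t\ge2$ be an integer to be chosen later. Put $\delta:=1/(4D)$ and choose $R$ with $(1-1/t)^R\le\delta/4$. A *stopped walk* is a random walk whose length $T$ is independent of its steps, with $\mathbb P(T=j)=t^{-1}(1-1/t)^j$ for $j\ge0$. Let $\mu_v$ be the law of its endpoint when it starts at $v$.

A form is *near* $a\in V$ if it is within distance $R$ of $a$. Let $U_a$ consist of $0$ and the indices of the variables in forms near $a$. Suppose that each $a$ is given a vector $Y_a\in\mathbb R^{U_a}$. The ordered pair $(a,b)$ *conflicts* if one of the following holds:

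- $Y_a(0)\ne1$;
- some form near $a$ is non-zero at $Y_a$;
- $Y_a$ and $Y_b$ differ on $U_a\cap U_b$.

Let $a=v_0,\ldots,v_T=b$ be a stopped walk from a uniform vertex. We claim that, for any vectors $Y_a$,
$$\mathbb P\big(T\le2R\text{ and }(a,b)\text{ conflicts}\big)\ge c_1\min\{t\operatorname{gap}(\mathcal S),1\},\qquad c_1:=\delta^2/1500.\tag{5.2}$$

*Step 2: unsettled vertices.* Call $v$ *settled* if there is an assignment $w_v$ to $y_0$ and the variables of $v$, with $y_0=1$ and $v(w_v)=0$, such that
$$O_v:=\{a\text{ near }v:\ Y_a\text{ extends }w_v\}\quad\text{satisfies}\quad\mu_v(O_v)\ge1-\delta.$$
Let $W$ be the set of unsettled vertices, and put $\beta:=|W|/|V|$.

If $v$ and $v'$ are adjacent, conditioning on the first step gives $\mu_v\ge\mu_{v'}/(2D)$. If both are settled, then $\mu_{v'}(O_v)\ge1-2D\delta=1/2$, so $O_v$ meets $O_{v'}$. Thus $w_v$ and $w_{v'}$ agree on their common variables.

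Group the settled vertices of $V_i$ by the value they assign to $y_i$. Give $y_i$ the value of a largest group, or $0$ if there is no group. Every other group contains at most half of $V_i$, and the edges that leave it in the expander on $V_i$ all end in $W$. Together these groups therefore have at most $4|W\cap V_i|$ vertices.

Each form belongs to at most four sets $V_i$. So at most $|W|+16|W|$ forms are non-zero at the assignment just defined, with $y_0=1$. Hence
$$\beta\ge\operatorname{gap}(\mathcal S)/17.\tag{5.3}$$

*Step 3: proof of (5.2).* We may assume $\beta>0$. Start two independent stopped walks at some $v\in W$, with endpoints $a$ and $b$. Both have length at most $R$ with probability at least $1-\delta/2$. If they do and $(a,b)$ does not conflict, then $Y_a$ restricts to a solution of $v$ with $y_0=1$, and $Y_b$ extends that solution. Given the first walk, this event has probability at most $1-\delta$, because $v$ is unsettled. So, with probability at least $\delta/2$, both lengths are at most $R$ and $(a,b)$ conflicts.

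Return to the walk $v_0,\ldots,v_T$. If its endpoints conflict, let $X$ count the times $i\le T$ with $v_i\in W$, $i\le R$ and $T-i\le R$. Otherwise let $X:=0$. The walk is stationary and reversible, and $\mathbb P(T=i+j)=t\,\mathbb P(T=i)\,\mathbb P(T=j)$. Splitting it at time $i$ therefore gives $\mathbb EX\ge t\beta\delta/2$.

On the other hand, $X\le\sum_{i\le T}\mathbf 1_W(v_i)$. Two positions of the stationary walk that are $j$ steps apart both lie in $W$ with probability at most $\beta(\beta+0.9^j)$. Hence
$$\mathbb EX^2\le t\beta+2t\sum_{j\ge1}(1-1/t)^j\beta(\beta+0.9^j)\le t\beta(19+2t\beta).$$
It follows that
$$\mathbb P(X>0)\ge\frac{(\mathbb EX)^2}{\mathbb EX^2}\ge\frac{\delta^2}{84}\min\{t\beta,1\}.$$
With (5.3), this proves (5.2).

*Step 4: the new system.* At most $D^{R+1}$ forms are near any vertex. Put $J:=4D^{R+1}+1\ge|U_a|$ and $L:=100J$. The variables of $\mathcal S'$ are $y_0$ and new variables $H_a(p)$, for $a\in V$ and $p\in\{-2L,\ldots,2L\}^{U_a}$.

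We describe a random form. Draw a stopped walk from a uniform vertex $a$, ending at $b$. If $T>2R$, output $y_0-y_0$. Otherwise draw independently:

- $p,p'$ uniform in $\{1,\ldots,L\}^{U_a}$, and $r,r'$ uniform in $\{1,\ldots,L\}^{U_b}$;
- $z$ uniform in $\{0,1\}^{U_a\cap U_b}$, padded with zeros where needed;
- $\zeta$, the sum of the coefficient vectors of a uniformly random subset of the forms near $a$.

With $e_i$ denoting unit vectors, output one of the following five forms, chosen uniformly:
$$\begin{aligned}
&\text{(i)}&&H_a(p)-H_a(p')-H_a(p-p'),\\
&\text{(ii)}&&H_b(r)-H_b(r')-H_b(r-r'),\\
&\text{(iii)}&&H_a(p+e_0)-H_a(p)-y_0,\\
&\text{(iv)}&&H_a(p+\zeta)-H_a(p),\\
&\text{(v)}&&H_a(p+z)-H_a(p)-H_b(r+z)+H_b(r).
\end{aligned}$$
All probabilities are integer multiples of $1/(A|V|)$, for an integer $A\ge D^{R+1}$ that depends only on $t$. So the random form is a uniform draw from a list $\mathcal S'$ of length $A|V|$.

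If $y$ witnesses that $\mathcal S$ is $\rho$-solvable, set $H_a(p):=\sum_{i\in U_a}p_iy_i$. Forms of type (iv) then have absolute value at most $D^{R+1}\rho$, and all others vanish. Thus $\mathcal S'$ is $A\rho$-solvable.

*Step 5: the new gap.* Fix any values of the new variables, with $y_0=1$. Call $a$ *linear* if (i) is non-zero for at most a fraction $0.01$ of the pairs $(p,p')$. Call an integer vector *short* if its $\ell_1$ norm is at most $J$. Translation by a short vector changes the law of $p$ by at most $0.01$ in total variation.

Let $a$ be linear and $\xi$ short. With probability at least $0.96$, both $H_a(p)-H_a(p')$ and $H_a(p+\xi)-H_a(p'+\xi)$ equal $H_a(p-p')$. In that event, the independent quantities $H_a(p+\xi)-H_a(p)$ and $H_a(p'+\xi)-H_a(p')$ coincide. Hence there is a number $g_a(\xi)$ with
$$\mathbb P\big(H_a(p+\xi)-H_a(p)=g_a(\xi)\big)\ge0.96.\tag{5.4}$$

Suppose that $\xi$, $\xi'$ and $\xi+\xi'$ are short. Apply (5.4) to $\xi$ and $\xi+\xi'$ at $p$, and to $\xi'$ at $p+\xi$. The total failure probability is at most $0.13$, so $g_a(\xi+\xi')=g_a(\xi)+g_a(\xi')$. By induction on the $\ell_1$ norm, $g_a(\xi)=\xi\cdot Y_a$ for all short $\xi$, where $Y_a(i):=g_a(e_i)$. For non-linear $a$, set $Y_a:=0$.

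Suppose that $(a,b)$ conflicts. If $a$ or $b$ is not linear, then (i) or (ii) is non-zero with probability at least $0.01$. Otherwise we use (5.4), which applies because $e_0$, $\zeta$ and $z$ are short. A random subset sum of numbers that are not all zero is non-zero with probability at least $1/2$. So, according to the kind of conflict, one of (iii), (iv) and (v) is non-zero with probability at least $1/2-0.08$.

By (5.2), $\operatorname{gap}(\mathcal S')\ge(c_1/500)\min\{t\operatorname{gap}(\mathcal S),1\}$. Since $c_1$ does not depend on $t$, we may take $\gamma:=c_1/500$ and $t:=\lceil2/\gamma\rceil$. ∎

### 5.2. Bounds on the sample size

The second lemma places any system inside any non-decomposable model.

**Lemma 5.3.** *Let $\Delta$ be non-decomposable. Let $\mathcal S$ be a $\rho$-solvable system of $M$ forms with gap at least $\beta$, where $\rho,\beta>0$, and let $k\ge32M$. Then there are a facial set $G$, a non-empty $Z\subset G$ with $|Z|\le|G\setminus Z|$, and $u_0\in\mathcal L$ such that:*

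(a) *$|u_0|\le1$ on $G\setminus Z$, and $u_0=1/\rho$ on $Z$;*

(b) *every $u\in\mathcal L$ with no zero in $Z$ is non-zero on at least a fraction $2^{-d-4}\beta$ of $G\setminus Z$.*

*Proof. Step 1: reduction to minimal models.* It suffices to work with the restriction of $\mathcal L$ to a facial set $E$. Indeed, if $u\in\mathcal L$ is non-negative on $E$, then for large $t$ the function $u+tg_E$ lies in $\mathcal L_+$ and has zero set $E\cap\{u=0\}$.

For $j\ge3$, let $\mathcal L_j$ be the space of sums of functions on $\mathcal X^j$ that each ignore at least one coordinate. Join two coordinates of $\Omega$ if they share a generator. By [3], $\Delta$ is decomposable exactly when this graph is chordal and each of its cliques lies in a generator. After relabeling, we are therefore in one of two cases.

- The set $\{1,\ldots,j\}$, with $j\ge3$, lies in no generator, but each of its proper subsets does. Take $E:=\{x:x_i=0\text{ for }i>j\}$. The restriction of $\mathcal L$ to $E$ is $\mathcal L_j$.
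- The coordinates $1,\ldots,l$ form a chordless cycle, with $l\ge4$. Take $E:=\{x:x_3=\cdots=x_l,\ x_i=0\text{ for }i>l\}$. The restriction of $\mathcal L$ to $E$ is $\mathcal L_3$.

In both cases $E$ is facial, being the zero set of a sum of indicators $\mathbf 1[x_i\ne0]$ and $\mathbf 1[x_i\ne x_{i+1}]$ that belong to $\mathcal L$. We may thus assume that $\mathcal L=\mathcal L_j$, with $3\le j\le d$.

*Step 2: a bipartite graph.* Let $f$ be a function on the edges of a bipartite graph. Its *circulation* along a closed walk is the sum of $\pm f(e)$ over the steps, with a plus sign for steps from left to right.

For $y_0$ and each other variable $y_i$ of $\mathcal S$, take an oriented 4-cycle $O_i$. Glue these cycles at a single left vertex. A form determines a closed walk $w_1,\ldots,w_l$, with $4\le l\le16$: for each term $\pm y_i$, it traverses $O_i$ in the direction given by the sign.

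For each form, add a new cycle $w'_1,\ldots,w'_l$ and the edges $w_iw'_i$, placing $w'_i$ on the side opposite to $w_i$. The *cycles of the form* are this new cycle and the $l$ quadrilaterals $w_iw_{i+1}w'_{i+1}w'_i$, with indices modulo $l$. Their circulations add up to that of the walk. Therefore, if $y_i$ is the circulation of $f$ along $O_i$, then
$$\text{the value of a form at }y\text{ is the sum of the circulations along its cycles.}\tag{5.5}$$

List the cycles of all forms, followed by $M$ copies of $O_0$, as $\Gamma_0,\Gamma_1,\ldots$. There are at most $18M$ of them, of total length at most $84M$. None has a chord: a 4-cycle in a bipartite graph cannot have one, and the new cycles have none by construction. The graph has at most $1+3(4M+1)+16M\le k$ vertices, so we can label them by distinct symbols.

Let $G$ be the set of $x\in\mathcal X^j$ such that $x_1x_2$ is an edge of $\Gamma_{x_3}$, with $x_1$ on the left, and $x_4,\ldots,x_j\in\{0,1\}$. The cells of $G$ with $x_3=z$ form the *layer* of $\Gamma_z$. Take $\Gamma_z$ empty for unused $z$. Because the cycles are chordless, $G$ is the zero set of
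$$\mathbf 1[x_1x_2\text{ is not a left-right edge}]+\mathbf 1[x_1\notin\Gamma_{x_3}]+\mathbf 1[x_2\notin\Gamma_{x_3}]+\sum_{i>3}\mathbf 1[x_i>1].$$
So $G$ is facial, and $|G|\le84M\cdot2^{j-3}\le2^{d+4}M$.

In each listed cycle, mark one edge that is traversed from left to right. Let $Z$ consist of the $M$ cells given by the marked edges in the copies of $O_0$, with $x_4=\cdots=x_j=1$. Each such layer has at least three other cells, so $|Z|\le|G\setminus Z|$.

*Step 3: proof of (a).* By scaling, there is $y$ with $y_0=1/\rho$ at which all forms have absolute value at most $1$. Choose $f$ with circulation $y_i$ along each $O_i$, and extend it by $f(w_iw'_i):=0$ and $f(w'_iw'_{i+1}):=-f(w_iw_{i+1})$. Each quadrilateral of a form then has circulation zero. By (5.5), each new cycle has circulation at most $1$ in absolute value.

An edge function with zero circulation on an even cycle is the sum of a function of the left endpoint and a function of the right endpoint. So we can choose $f'$ and $f''$, separately for each value of $x_3$, such that
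$$\tilde u:=f(x_1,x_2)+f'(x_1,x_3)+f''(x_2,x_3)$$
vanishes on all edges of $\Gamma_{x_3}$ except the marked one, where it equals the circulation of $f$. The function $u_0:=\tilde u\prod_{i>3}\mathbf 1[x_i=1]$ lies in $\mathcal L_j$ and satisfies (a).

*Step 4: proof of (b).* Given $u\in\mathcal L_j$, form its alternating sum over $(x_4,\ldots,x_j)\in\{0,1\}^{j-3}$. When $j=3$ this is $u$ itself. Terms that ignore one of these coordinates cancel, so the result has the form $f(x_1,x_2)+f'(x_1,x_3)+f''(x_2,x_3)$. The last two terms have zero circulation for fixed $x_3$. Hence the circulation of $f$ along $\Gamma_z$ is a sum of the values $\pm u(x)$, one for each cell in its layer.

Suppose that $u$ has no zero in $Z$, and let $y_i$ be the circulation of $f$ along $O_i$. If $y_0=0$, then in each of the $M$ layers of $O_0$ the non-zero value at the cell of $Z$ must be cancelled by another cell. If $y_0\ne0$, then by scaling at least $\beta M$ forms are non-zero at $y$. By (5.5), each of them has a layer, disjoint from $Z$, on which $u$ is not identically zero. In both cases $u$ is non-zero on at least $\beta M$ cells of $G\setminus Z$. ∎

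*Proof of Theorem 5.1.* Apply Lemma 5.2 to (5.1) a total of $\lceil\log_2(N+1)\rceil$ times. For an absolute $C_0$, the resulting system has at most $(N+1)^{C_0}$ forms, has gap at least $\gamma$, and is $\rho$-solvable with $\rho:=(N+1)^{C_0}2^{-N}$. Choose $N+1:=\lfloor(k/32)^{1/C_0}\rfloor$ and apply Lemma 5.3.

Let $Q\in\mathcal Q$ be proportional to $e^{-u_0}\mathbf 1_G$, and let $P$ be $Q$ conditioned on $G\setminus Z$. By (a),
$$\|P-Q\|=Q(Z)\le e^{1-1/\rho}\le\tfrac14\exp(-\exp(k^c))$$
for $c:=1/(2C_0)$ and all $k$ above an absolute constant.

A facial $F\subset G\setminus Z$ is the zero set of a function with no zero in $Z$. By (b), it omits at least a fraction $2^{-d-4}\gamma$ of $G\setminus Z$. The values of $P$ on $G\setminus Z$ differ by factors of at most $e^2<8$, so $P(F)<1-2\epsilon_0$. The lower bound on $n^*(\epsilon)$ now follows from (2.1) and (3.1).

For the upper bound, Theorem 3.1 and Markov's inequality give
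$$n^*(\epsilon)\le\big\lceil4|\Omega|\,(6K|\Omega|^3/\epsilon)^{\bar\kappa}\big\rceil.\tag{5.6}$$
Here $\bar\kappa\le K|\Omega|$, and by Lemma 4.1 we may take $K=m^{r/2}$ with $r\le mk^s$.

Finally, apply Lemma 5.3 to (5.1) itself, with $N:=\lfloor k/32\rfloor-1$ and $\rho:=2^{-N}$. By (b), $\langle G\setminus Z\rangle$ meets $Z$. For large $t$, the function $u_0+1+tg_G$ is non-negative, at most $2$ on $G\setminus Z$, and larger than $2^N$ on $Z$. Hence $\kappa\ge2^{N-1}\ge2^{k/32-3}$. ∎

### 5.3. The Ising model

The *Ising model* is the hierarchical model on $\{0,1\}^d$ whose generators are all pairs of sites, with no bound on the interactions. Here the separation in Theorem 5.1 can be widened to almost all of $[0,1]$.

We use a theorem of Kane [12]. If $p$ is a real polynomial of degree at most two on $\{0,1\}^t$, then a uniform point has on average at most $\sqrt t\,(\log t)^{O(1)}$ neighbors at which $p$ has the opposite sign, as $t\to\infty$.

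**Theorem 5.4.** *There are absolute constants $c',C>0$ such that, for all large $d$, the closed Ising model admits $Q\in\mathcal Q$ and $P\in\mathcal P$ with*
$$\lambda(Q)=1,\qquad\lambda(P)\le d^{-1/5},\qquad\|P-Q\|\le\tfrac14\exp(-\exp(d^{c'})).$$
*For every fixed $\epsilon\in(0,1/2)$ and all sufficiently large $d$,*
$$\exp(\exp(d^{c'}))\le n^*(\epsilon)\le\exp(\exp(Cd^2\log d)).$$

*Proof.* Let $t:=\lfloor\sqrt{d/3}\rfloor$ and select $3t$ disjoint groups of $t$ sites. Let $E$ be the set of configurations with exactly one $1$ in each group and zeros elsewhere. It is the zero set of a sum of squares of affine functions, so it is facial.

Each group encodes one of $t$ symbols, so we identify $E$ with the sequences of $t$ triples of symbols. On $E$, the space $\mathcal L$ consists of all sums of functions of at most two of the $3t$ symbols.

Take $P_0,Q_0$ from Theorem 5.1 for the model $\mathcal L_3$ on $t$ symbols. Put $P:=P_0^{\otimes t}$ and $Q:=Q_0^{\otimes t}$ on $E$. Then $Q\in\mathcal Q$, and $\|P-Q\|\le t\|P_0-Q_0\|$ satisfies the stated bound with $c':=c/3$.

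Let $F\subset\operatorname{supp}P$ be facial. Let $X\sim P$, and obtain $X^{(i)}$ by resampling the $i$th triple. When the other triples are fixed, the section of $F$ is facial for $\mathcal L_3$ and lies in $\operatorname{supp}P_0$. Its $P_0$-measure is thus less than $1-2\epsilon_0$, where $\epsilon_0=2^{-11}\gamma$. Therefore
$$\sum_{i=1}^t\mathbb P(X\in F,\ X^{(i)}\notin F)\ge2\epsilon_0\,t\,P(F).\tag{5.7}$$

Let $X'$ be an independent copy of $X$. For $\sigma\in\{0,1\}^t$, let $X^\sigma$ take its $i$th triple from $X$ or $X'$ according to $\sigma_i$. Given $X$ and $X'$, the function $\sigma\mapsto g_F(X^\sigma)-1/2$ has degree at most two. It is negative when $X^\sigma\in F$ and positive otherwise.

For uniform $\sigma$, the pair $(X^\sigma,X^{\sigma\oplus e_i})$ has the law of $(X,X^{(i)})$. Kane's theorem therefore bounds the left side of (5.7) by $\sqrt t\,(\log t)^{O(1)}$. So $P(F)\le d^{-1/5}$ for large $d$, and (2.1) gives the same bound on $\lambda(P)$.

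The bounds on $n^*(\epsilon)$ follow from (3.1) and (5.6), because $m,r\le d^2$ in Lemma 4.1. ∎

## 6. DNA methylation triplets

Pearson and Lladser estimate the exchangeable weight of the methylation states of three consecutive CpG sites. Ising-type models have also been used for methylation [9]. On $\{0,1\}^3$, our results give the following rates.

| Class | $\kappa$ | Minimax rate |
|---|---|---|
| Exchangeable | 1 | $n^{-1/2}$ |
| Markov chain, not necessarily homogeneous | 2 | $n^{-1/2}$ |
| Independent sites | 3 | $n^{-1/3}$ |
| All pairwise interactions | 4 | $n^{-1/4}$ |

In the first row, $\mathcal L$ is the space of symmetric functions and $\langle B\rangle$ is the set of permutations of elements of $B$. The next two rows follow from Corollary 4.3.

In the last row, $u\in\mathcal L$ exactly when its sums over the cells of even and odd parity agree. A set $B$ that omits cells of both parities is facial. Any other $B$ contains a whole parity class, so $\langle B\rangle=\Omega$ and $u\le4\max_Bu$ for $u\in\mathcal L_+$. Equality occurs when $B$ is the even class, $u=1$ on $B$, and $u=4$ on one odd cell.

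These are worst-case rates, and rare outcomes cause them. If $P>0$, the definition of $\lambda$ gives $|\hat\lambda_n-\lambda(P)|\le\max_x|\hat P_n(x)/P(x)-1|$. Thus every class has error $O(n^{-1/2})$ at a fixed positive source, with a constant that depends on its smallest probability.

Two questions remain open. We have not matched the powers of $k$ in the two bounds of Theorem 5.1. Also, the constant $\epsilon_0$ there is very small, and we do not know whether, for a fixed non-decomposable $\Delta$, it can be replaced by every number below $1/2$.
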